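\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xspace}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}
\hypersetup{colorlinks=true,allcolors=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\kCenter}{\textsc{$k$-Center}\xspace}
\newcommand{\kMeans}{\textsc{$k$-Means}\xspace}
\newcommand{\kzC}{\textsc{$(k,z)$-Clustering}\xspace}
\newcommand{\Filter}{\textsc{Filter}\xspace}
\newcommand{\calH}{\mathcal{H}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\aff}{aff}

\begin{document}

\title{Coresets for Kernel $k$-Center}
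\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the size of dimension-free coresets for \kCenter with a general kernel.
A subset of the data is an $\alpha$-coreset if any $k$ equal balls that cover it in the feature space
cover all the data after expansion by the factor $\alpha$.
We find explicit constants $\alpha_1=1+\sqrt2$, $\alpha_2\approx1.967$, $\alpha_3\approx1.791,\dots$,
decreasing to $\sqrt2$, such that for every fixed $\alpha$ with $\alpha_h<\alpha<\alpha_{h-1}$
the optimal size is $\Theta(k^h)$.
The construction is deterministic, makes one pass, and takes polynomial time.
Below $\sqrt2$, it is known that no size independent of $n$ is possible.

Better factors are available if the centers may move.
For every fixed $\epsilon>0$, we use $n\cdot k^{O_\epsilon(1)}$ kernel evaluations to find $k^{O_\epsilon(1)}$ points
that preserve the optimal radius within $\sqrt5/2+\epsilon\approx1.118$.
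After arbitrary further points are added, they still preserve it within $(1+\sqrt2)/2+\epsilon$, and this constant is optimal.
Finally, for every fixed factor below $\sqrt{9/8}\approx1.061$,
preserving the optimal radius requires $2^{\Omega(k)}$ points,
and estimating it requires $\Omega(n^2/\log n)$ kernel evaluations already for $k=O(\log n)$.
\end{abstract}

\section{Introduction}

The \kCenter problem asks to cover a dataset by $k$ balls of the smallest possible common radius.
It is the natural clustering objective when every point must be served well.
Balls are a poor model for clusters of complicated shape,
and a standard remedy is to place them in the feature space of a kernel.
The case of one ball is already widely used,
in support vector data description~\cite{TD04} and in core vector machines~\cite{TKC05}.

Formally, a \emph{kernel} on an $n$-point dataset $X$ is a function of the form
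$K(x,y)=\langle\varphi(x),\varphi(y)\rangle$,
where the \emph{feature map} $\varphi$ sends $X$ into a Hilbert space $\calH$.
Algorithms see the data only through evaluations of $K$.
In \emph{kernel \kCenter}, the goal is to find a set $C\subseteq\calH$ of at most $k$ centers that minimizes
\[
  \cost^\varphi(X,C):=\max_{x\in X}\min_{c\in C}\|\varphi(x)-c\|.
\]
We denote the minimum by $\opt_k(X)$.

\paragraph{Computational challenges.}
Jiang, Krauthgamer, Lou and Zhang~\cite{JKLZ21} showed how to avoid reading the $n\times n$ kernel matrix
when the objective is a sum of $z$-th powers of distances.
They construct, in time $\tilde O(nk)$, a coreset for kernel \kzC of size $2^{O(z)}\poly(k\epsilon^{-1})$.
Kernel \kCenter is the case $z=\infty$, where this bound gives nothing.
Importance sampling also loses its force, because omitting a single point can change the objective.

The classical tools for \kCenter in high dimension lie at two extremes.
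The $k+1$ points chosen by Gonzalez's traversal~\cite{Gon85} determine the optimum within factor $2$.
The search of B\u{a}doiu, Har-Peled and Indyk~\cite{BHI02} achieves $1+\epsilon$,
but it branches over the cluster of every point that it picks.
The bounds it gives on the number of picked points, and on kernel evaluations per data point, are exponential in $k$.
This raises a basic question:
\emph{how well can kernel \kCenter be summarized and solved with resources that are polynomial in $k$?}

\paragraph{Our approach.}
We avoid guessing clusters.
If we store many more than $k$ points from some region,
then every solution has a ball that covers many of them.
In a Hilbert space, the center of a ball that covers a set of large variance is close to the mean of that set.
So we learn roughly where one center lies, without knowing which center it is.
Regions where this argument fails contain dense subsets of smaller variance,
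and the variance can drop only a bounded number of times.

\subsection{Our Results}

Following the definition in~\cite{JKLZ21}, call $S\subseteq X$ an \emph{$\alpha$-coreset} for kernel \kCenter if,
for every $\calH$ and $\varphi$ that realize $K$,
\begin{equation}\label{eq:coreset}
  \forall C\subseteq\calH,\ 1\le|C|\le k,\qquad \cost^\varphi(X,C)\le\alpha\cdot\cost^\varphi(S,C).
\end{equation}
The trade-off between $\alpha$ and $|S|$ is governed by the iterates $f_\alpha^h$ of a quadratic map. Put
\begin{equation}\label{eq:alpha}
  f_\alpha(s):=\frac{\alpha^2-1+2s^2}{2\alpha},\qquad
  \alpha_h:=\inf\{\alpha>\sqrt2:\ f_\alpha^h(0)>1\},\qquad \alpha_0:=\infty .
\end{equation}
Then $\alpha_1=1+\sqrt2$, $\alpha_2\approx1.967$, $\alpha_3\approx1.791$, $\alpha_4\approx1.696$,
and $\alpha_h=\sqrt2+\Theta(h^{-2})$.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
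Fix an integer $h\ge1$ and $\alpha_h<\alpha<\alpha_{h-1}$.
The worst-case size of a smallest $\alpha$-coreset for kernel \kCenter is $\Theta(k^h)$.
A coreset of this size can be built deterministically,
with $O(nk^h)$ kernel evaluations and in time $n\cdot\poly(k)$.
\end{theorem}

Thus linear size gives the factor $1+\sqrt2$ and no better, while quadratic size already beats $2$.
For $\alpha=\sqrt2+\epsilon$ the exponent of $k$ is $\Theta(\epsilon^{-1/2})$.
In particular, size $\poly(k\epsilon^{-1})$ is impossible.

\paragraph{Preserving the optimal radius.}
Definition~\eqref{eq:coreset} evaluates the same centers on $S$ and on $X$.
To approximate the optimum we may also move the centers, and this gives much better factors.

\begin{theorem}[Informal version of Theorem~\ref{thm:radius}]
Fix $\epsilon>0$.
For $k\ge2$, one can find deterministically, in time $n\cdot k^{O_\epsilon(1)}$,
a subset $S\subseteq X$ of size $k^{O_\epsilon(1)}$ such that
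\[
 \opt_k(X)\le\Big(\tfrac{\sqrt5}{2}+\epsilon\Big)\opt_k(S),
 \qquad
 \opt_k(X\cup Y)\le\Big(\tfrac{1+\sqrt2}{2}+\epsilon\Big)\opt_k(S\cup Y)
\]
for every finite set $Y$ of additional points in the feature space.
The second constant cannot be improved by subsets of any size independent of $n$.
\end{theorem}

\begin{corollary}[Approximation algorithm]\label{cor:approx}
For fixed $\epsilon>0$ and $k\ge2$, one can deterministically estimate $\opt_k(X)$ within factor $\sqrt5/2+\epsilon$,
and find a $k$-partition of $X$ that achieves this factor,
with $n\cdot k^{O_\epsilon(1)}$ kernel evaluations and in time $n\cdot k^{O_\epsilon(1)}+2^{O_\epsilon(k\log k)}$.
\end{corollary}

\paragraph{Lower bounds.}
For kernel \kMeans, $n\cdot\poly(k\epsilon^{-1})$ evaluations suffice for a $(1+\epsilon)$-approximation~\cite{JKLZ21}.
We show that this fails for \kCenter, so an exponential dependence on $k$ as in~\cite{BHI02} is necessary
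even with unlimited computation.

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]
Fix $1\le\alpha<\sqrt{9/8}$.
In the worst case, a subset $S$ with $\opt_k(X)\le\alpha\cdot\opt_k(S)$ has $2^{\Omega(k)}$ points.
Estimating $\opt_k(X)$ within factor $\alpha$ takes $\Omega(n^2/\log n)$ kernel evaluations for some $k=O(\log n)$,
even with randomization.
\end{theorem}

\paragraph{Streaming algorithms.}
The construction behind Theorem~\ref{thm:informal} makes one pass over the data.
By~\eqref{eq:coreset}, optimal centers for the coreset are $\alpha$-approximate for the stream.

\begin{corollary}[Streaming kernel \kCenter]
In an insertion-only stream, one can deterministically maintain a subset whose optimal centers give
a $1.97$-approximation using $O(k^2)$ points, a $1.8$-approximation using $O(k^3)$ points,
or, for fixed $0<\epsilon<1$, a $(\sqrt2+\epsilon)$-approximation using $O_\epsilon(k^{O(1/\sqrt\epsilon)})$ points.
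The update time is polynomial in $k$.
\end{corollary}

\paragraph{Comparison to previous coresets.}
In $\mathbb R^d$ there are $(1+\epsilon)$-coresets of size $k\cdot O(1/\epsilon)^d$~\cite{AP02},
which is of no use for a general kernel.
The dimension-free case was understood for $k=1$.
There, the optimal radius is preserved by $O(1/\epsilon)$ points~\cite{BHI02,BC03},
and the factor $\sqrt2$ arises for farthest-neighbor queries~\cite{GIV01}.
Agarwal and Sharathkumar~\cite{AS15} achieved $\sqrt2+\epsilon$ in a stream,
and they identified the barriers $\sqrt2$ and $(1+\sqrt2)/2$.
Our results reach both barriers for every $k$ with polynomial size.
For general $k$, streaming algorithms achieve $2+\epsilon$ with near-linear space~\cite{MK08,Guh09},
and $1.8+\epsilon$ with space exponential in $k$~\cite{KA15}.
We know of no earlier dimension-free subset of size $\poly(k)$ that achieves a factor below $2$,
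even for the optimal radius alone.

\paragraph{Technical overview.}
For Theorem~\ref{thm:informal}, suppose $k$ unit balls cover the stored points,
and a new point $x$ is farther than $\alpha$ from all their centers.
Then every neighborhood of $x$ has a $1/k$ fraction of its stored points in a set of small variance.
We store $x$ only if it passes this test, which does not mention centers.
Among the stored points, a large set of variance $1-s^2$ then yields a set of variance about $1-f_\alpha(s)^2$
that is smaller by a factor $O(k)$.
After $h$ such steps the variance would be negative.
A tree of orthogonal vectors makes every step tight.

For the optimal radius, we store large families of nearly orthogonal vectors at a constant number of scales,
and we close them under taking low-dimensional flats.
Each center is then moved toward a flat, or toward a chain of nested flats.
The lower bound is a chain of forced moves.
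A center that reaches out to cover one point must drop another,
and every branching of the chain doubles the number of points that might be dropped at its end.

\paragraph{Limitations.}
We do not determine the best factor for $\opt_k(X)$ with polynomial resources.
It lies between $\sqrt{9/8}$ and $\sqrt5/2$.
At a breakpoint $\alpha=\alpha_h$, we only place the coreset size between $\Omega(k^h)$ and $O(k^{h+1})$.
The exponent in Theorem~\ref{thm:radius} is exponential in $\poly(1/\epsilon)$,
and we make no claim of practicality.

\subsection{Comparison to Other Approaches}

Greedily adding violated points is a known route to \kCenter coresets.
It has been analyzed through scatter dimension~\cite{ABB23}, ladders and comatchings,
mainly in planar and minor-free metrics~\cite{BP25,KLN26}.
Our first construction is of this type.
At accuracy $1+\epsilon$, however, the greedy sequences in Hilbert space are unbounded,
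and our bound on their length comes from the variance recursion above.

Dimension reduction for \kCenter~\cite{JKS24} needs explicit coordinates, which a kernel oracle does not provide.
Euclidean \kCenter is NP-hard to approximate within $1.82$~\cite{FG88},
which explains the additive exponential term in Corollary~\ref{cor:approx}.
NP-hardness does not, however, bound the number of kernel evaluations.
Lower bounds on that number were proved for \kMeans in~\cite{FWY19}, and they are linear in $k$.

\section{Preliminaries}

\paragraph{Notations.}
We fix a feature map and identify each $x\in X$ with $\varphi(x)$, omitting the superscript.
Our algorithms use only inner products, so their guarantees hold for every feature map.
Let $B(c,r)$ be the closed ball of radius $r$ around $c$, and let $a_+:=\max\{a,0\}$.
A \emph{flat} is a closed affine subspace, and $P_W$ is the orthogonal projection onto a flat $W$.
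For a finite multiset $P$, let $\mu(P)$ be its mean,
$\Var(P)$ its average squared distance to $\mu(P)$, and $\rad(P):=\opt_1(P)$.

\paragraph{Data model.}
A kernel evaluation and an operation on real numbers, including a square root, take unit time.
Auxiliary points are stored as affine combinations of data points.
Implicit constants may depend on the fixed parameters $\alpha$, $h$ and $\epsilon$.

\paragraph{Means and variances.}
For every $c\in\calH$,
\begin{equation}\label{eq:var}
  \frac1{|P|}\sum_{y\in P}\|y-c\|^2=\Var(P)+\|\mu(P)-c\|^2 .
\end{equation}
We use two standard sampling facts; see~\cite{IKI94,BC03}.

\begin{fact}\label{fact:sample}
Let $P$ be finite and $t\ge1$ an integer.
(i) Some multiset $Q$ of $t$ points of $P$ has $\|\mu(Q)-\mu(P)\|^2\le\Var(P)/t$.
(ii) Some set $Q$ of at most $t$ points of $P$ has $\rad(Q)^2\ge(1-1/t)\rad(P)^2$.
\end{fact}
\begin{proof}
For (i), the bound is the expectation for $t$ independent uniform samples.
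For (ii), the center of the smallest enclosing ball is the mean of a distribution on points of $P$ on its boundary.
The expected variance of $t$ independent samples from it is $(1-1/t)\rad(P)^2$,
and $\Var(Q)\le\rad(Q)^2$ by~\eqref{eq:var}.
\end{proof}

\begin{fact}\label{fact:alpha}
Let $\alpha>\sqrt2$ and $h\ge1$. The iterates $f^i_\alpha(0)$ strictly increase with $i$.
If $\alpha>\alpha_h$ then $f_\alpha^h(0)>1$, and if $\alpha<\alpha_h$ then $f_\alpha^h(0)<1$.
Moreover, $\alpha_h=\sqrt2+\Theta(h^{-2})$.
\end{fact}
\begin{proof}
With $\zeta:=\alpha^2-2$ we have $f_\alpha(s)-s=((s-\alpha/2)^2+\zeta/4)/\alpha>0$.
The map $f_\alpha(s)$ increases in $s\ge0$, and for $s\le1$ it strictly increases in $\alpha$.
Hence $f^h_\alpha(0)\ge1$ implies $f^h_{\alpha'}(0)>1$ for all $\alpha'>\alpha$, which gives both implications.
For small $\zeta$, the iterates spend $\Theta(\zeta^{-1/2})$ steps within distance $\sqrt\zeta$ of $\alpha/2$.
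They spend $O(1+2^{-i}\zeta^{-1/2})$ steps at distance between $2^i\sqrt\zeta$ and $2^{i+1}\sqrt\zeta$.
So they pass $1$ after $\Theta(\zeta^{-1/2})$ steps.
\end{proof}

\section{Coresets for Kernel \kCenter}

\begin{theorem}\label{thm:main}
Fix an integer $h\ge1$ and $\alpha>\sqrt2$.
\begin{enumerate}
\item If $\alpha>\alpha_h$, a deterministic algorithm maintains an $\alpha$-coreset of an insertion-only stream.
It stores $O(k^h)$ points and their kernel values,
and it uses $O(k^h)$ kernel evaluations and $\poly(k)$ time per point.
\item If $\alpha<\alpha_{h-1}$, then for every $k\ge h$ there is a dataset of more than $(k/h)^h$ points
whose only $\alpha$-coreset is the dataset itself.
\end{enumerate}
\end{theorem}

The restriction on $\alpha$ is necessary, by an example in the spirit of~\cite{AS15}.
Among orthonormal points $e_1,\dots,e_n$, the center $-e_i$ is at distance $2$ from $e_i$ and $\sqrt2$ from the others.
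So for $\alpha<\sqrt2$ no point can be omitted.

\subsection{The Coreset Construction}

We first treat balls of one given radius, scaled to be $1$.
Fix $\beta$ with $\alpha_h<\beta<\alpha$, and a small constant $\eta\in(0,1)$ to be chosen below.
Define the continuous nondecreasing function
\[
  V(D):=1-\Big(\frac{(\beta^2+1-D)_+}{2\beta}\Big)^2 .
\]
For a nonempty set $A$, let $v(A)$ be the least variance of a subset with $\lceil|A|/k\rceil$ points.
Larger subsets cannot have smaller variance, as one sees by keeping the points nearest to their mean.
We estimate $v(A)$ as in~\cite{IKI94}.
Try the mean of every multiset of $\lceil1/\eta\rceil$ points of $A$,
and compute its average squared distance to the nearest $\lceil|A|/k\rceil$ points of $A$.
Let $\hat v(A)$ be the smallest result.
This takes time $\poly(|A|)$, and~\eqref{eq:var} and Fact~\ref{fact:sample}(i) give
\[
 v(A)\le\hat v(A)\le(1+\eta)v(A).
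\]

\begin{algorithm}[ht]
\caption{\Filter for radius $1$}
\begin{algorithmic}[1]
\State $T\gets\emptyset$
\For{each arriving point $x$}
  \State for each $D\in\{\|x-y\|^2:y\in T\}$, let $A_D\gets\{y\in T:\|x-y\|^2\le D\}$
  \State if $\hat v(A_D)>V(D)+\eta$ for one of these $D$, discard $x$; otherwise add $x$ to $T$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:correct}
If $|C|\le k$ and $\cost(T,C)\le1$, then every point given to \Filter is within distance $\beta$ of $C$.
\end{lemma}
\begin{proof}
Suppose $x$ was discarded because of $A_D$, and yet $\dist(x,C)>\beta$.
Some ball $B(c,1)$ with $c\in C$ contains a set $P\subseteq A_D$ with $|P|\ge|A_D|/k$.
By~\eqref{eq:var}, we can write $\Var(P)=1-s^2$ with $s\in[0,1]$, and then $\|c-\mu(P)\|\le s$.
Thus $\|x-\mu(P)\|\ge\beta-s$. Applying~\eqref{eq:var} at $x$ gives
\[
  D\ge(1-s^2)+(\beta-s)^2=\beta^2+1-2\beta s .
\]
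Hence $v(A_D)\le1-s^2\le V(D)\le1$, and so $\hat v(A_D)\le V(D)+\eta$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:size}
If $\eta$ is small enough in terms of $\beta$ and $h$, then $|T|=O(k^h)$.
\end{lemma}
\begin{proof}
Since $V$ is nondecreasing, every $x\in T$ has the following property for \emph{every} $D$.
\begin{itemize}
\item[$(*)$] If $a\ge1$ earlier points of $T$ are within squared distance $D$ of $x$,
then $T$ has a subset of at least $a/k$ points with variance at most $V(D)+\eta$.
\end{itemize}
Let $P\subseteq T$ have $p\ge10/\eta$ points and variance at most $u\le2$.
The average of $\|x-y\|^2$ over $P\times P$ is $2\Var(P)$.
By Markov's inequality, at least $\eta p^2/5$ ordered pairs have $\|x-y\|^2\le2u+\eta$,
and at least $\eta p^2/10$ of them are off the diagonal.
So some $x\in P$ has at least $\eta p/20$ earlier points within squared distance $2u+\eta$.
By $(*)$, $T$ has a subset of at least $\eta p/(20k)$ points with variance at most
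\[
  F_\eta(u):=V(2u+\eta)+\eta .
\]

Put $u_1:=1+\eta$ and $u_{i+1}:=F_\eta(u_i)$, so that all $u_i\le2$.
Observe that $F_0(1-s^2)=1-f_\beta(s)^2$.
For $\eta=0$ we would therefore get $u_{h+1}=1-f_\beta^h(0)^2<0$, by Fact~\ref{fact:alpha}.
By continuity, $u_{h+1}<0$ for all small $\eta>0$.

Suppose $|T|-1\ge k\cdot(20k/\eta)^{h-1}\cdot10/\eta$.
Apply $(*)$ to the last point of $T$ with a large $D$.
This gives a set $P_1$ with at least $(|T|-1)/k$ points and variance at most $u_1$.
The step above then gives $P_2,\dots,P_{h+1}$ with $\Var(P_i)\le u_i$,
because each of $P_1,\dots,P_h$ has at least $10/\eta$ points.
So the nonempty set $P_{h+1}$ has negative variance, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
We track the scale with the doubling method of~\cite{CCFM04}.
Maintain sets $G,G^-$, initially empty, and a number $\Delta$, initially $0$.
An arriving point joins $G$ if its distance to $G$ exceeds $\Delta$.
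When $|G|$ reaches $k+1$, do the following.
Set $G^-\gets G$.
Replace $\Delta$ by the larger of $2\Delta$ and the minimum distance within $G$.
Then replace $G$ by a maximal subset whose pairwise distances exceed the new $\Delta$; it has at most $k$ points.
By induction, all points seen are within $2\Delta$ of $G$,
and the points of $G^-$ are pairwise at least $\Delta/2$ apart.

Run a copy of \Filter for every radius $r\in[\Delta/4,\,2\Delta/\eta]$ that is a power of $1+\eta$.
Each arriving point is given to all running copies before $G$ is updated.
When $\Delta$ grows, delete the copies that leave the range, and start each new copy by giving it $G^-$.
A new radius satisfies $r>2\Delta_{\rm old}/\eta$, so all earlier points are within $\eta r$ of $G^-$.
Let $S$ be the union of $G$, $G^-$ and the sets kept by the running copies.
There are $O(1)$ copies, so Lemma~\ref{lem:size} gives the bounds on size, evaluations and time.

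While $\Delta=0$, the set $S$ contains every distinct point.
Otherwise, take any $C$ with $|C|\le k$ and let $\varrho:=\cost(S,C)$.
Two points of $G^-$ share a center, so $\varrho\ge\Delta/4$.
If $\varrho\ge\Delta/\eta$, then $\cost(X,C)\le\varrho+2\Delta\le(1+2\eta)\varrho$.
If not, some running copy has radius $r\in[\varrho,(1+\eta)\varrho]$.
Every point is within $\eta r$ of a point given to this copy,
so Lemma~\ref{lem:correct} yields $\cost(X,C)\le(\beta+\eta)(1+\eta)\varrho$.
Both bounds are at most $\alpha\varrho$ for small $\eta$.
\end{proof}

\subsection{The Matching Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Choose $\beta$ with $\alpha<\beta<\alpha_{h-1}$.
Let $s_i:=f_\beta^{i-1}(0)$ for $1\le i<h$, and let $s_h:=1$.
By Fact~\ref{fact:alpha}, $s_i\ge f_\beta(s_{i-1})>s_{i-1}$ for $2\le i\le h$.
Put $\sigma_1:=\beta$ and $\sigma_i:=(s_i^2-s_{i-1}^2)^{1/2}$ for $i\ge2$.

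Take the complete $q$-ary tree of depth $h$, where $q:=\lfloor k/h\rfloor+1$.
Give its edges mutually orthogonal vectors, of length $\sigma_i$ for an edge entering depth $i$.
Identify each node with the sum of the vectors on its path from the root, and let $X$ be the set of leaves.

Fix a leaf $x$.
For each $i$, consider each of the $q-1$ siblings $m$ of the ancestor of $x$ at depth $i$
(at depth $h$ this ancestor is $x$). Place a center at
\[
 c_m:=m+s_i\,\frac{m-x}{\|m-x\|}.
\]
This uses $h(q-1)\le k$ centers.
Every leaf $y\ne x$ lies in the subtree of such a node $m$.
The vector $y-m$ has squared length $1-s_i^2$ and is orthogonal to $m-x$, so $\|y-c_m\|=1$.
On the other hand,
\[
  \|x-c_m\|=s_i+\sqrt{2\sigma_i^2+1-s_i^2}\ \ge\ \beta .
\]
For $i=1$ this is immediate.
For $i\ge2$ it is equivalent to $1+s_i^2-2s_{i-1}^2\ge(\beta-s_i)^2$, that is, to $s_i\ge f_\beta(s_{i-1})$.
Hence every $\alpha$-coreset contains $x$.
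\end{proof}

\section{Preserving the Optimal Radius}

\begin{theorem}\label{thm:radius}
Fix $0<\epsilon<1$, and let $k\ge2$.
Given oracle access to a kernel on $X$, one can find deterministically, in time $n\cdot k^{O_\epsilon(1)}$,
a set $S\subseteq X$ of size $k^{O_\epsilon(1)}$ such that, in every feature space $\calH$,
\begin{enumerate}
\item $\opt_k(X)\le(\frac{\sqrt5}2+\epsilon)\opt_k(S)$;
\item $\opt_k(X\cup Y)\le(\frac{1+\sqrt2}2+\epsilon)\opt_k(S\cup Y)$ for every finite $Y\subseteq\calH$.
\end{enumerate}
For every $n$ there is an $n$-point dataset of which no proper subset satisfies part 2 with a factor below $\frac{1+\sqrt2}2$.
\end{theorem}

\subsection{Description of the Construction}

Let $G$ be the first $k+1$ points of the farthest-first traversal~\cite{Gon85}.
If $X$ has at most $k$ distinct points, return them.
Otherwise, scale so that the last point of $G$ is at distance $1$ from the first $k$.
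Then all of $X$ is within distance $1$ of these $k$ points, and $\opt_k(G)\ge1/2$.
Choose sufficiently large integers $s=\Theta(\epsilon^{-1})$ and $L=\Theta(\epsilon^{-4})$, and put
\[
  \delta:=1/L,\qquad \gamma:=\sqrt{2\delta},\qquad t:=\lceil1/\gamma\rceil .
\]

\begin{algorithm}[ht]
\caption{Constructing the set $S$ of Theorem~\ref{thm:radius}}\label{alg:radius}
\begin{algorithmic}[1]
\State $N_L\gets$ the first $k$ points of $G$
\For{$\ell=L,\dots,1$}
  \For{each $m\in N_\ell$}
    \State $T(m,\ell)\gets\emptyset$
    \For{each $x\in X$ with $(\ell-1)\delta\le\|x-m\|^2\le\ell\delta$, as long as $|T(m,\ell)|<kt$}
      \State add $x$ to $T(m,\ell)$ if $\langle x-m,y-m\rangle\le\gamma$ for all $y\in T(m,\ell)$
    \EndFor
  \EndFor
  \If{$\ell\ge2$}
    \State $N_{\ell-1}\gets\emptyset$
    \For{each tuple $(p_0,\dots,p_s)$ from $N_\ell\cup\bigcup_m T(m,\ell)$, repetitions allowed}
      \State add to $N_{\ell-1}$ a $\sqrt\delta$-net of $\aff(p_0,\dots,p_s)\cap B(p_0,1)$ that contains $p_0$
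    \EndFor
  \EndIf
\EndFor
\State \Return $S:=G\cup\bigcup_{m,\ell}T(m,\ell)$
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:radius} we have $N_L\subseteq\dots\subseteq N_1$
and $|N_{\ell-1}|\le O_\epsilon(1)\cdot(k|N_\ell|)^{s+1}$.
Since $L$ and $s$ are constants, all sets have size $k^{O_\epsilon(1)}$.
Every net point is an affine combination of points of $S$.
So the algorithm needs only the kernel values on $X\times S$ and on the diagonal,
and it runs in time $n\cdot k^{O_\epsilon(1)}$.

\subsection{Locating the Centers}

Put $N_0:=S$.
Say that $x\in X$ is \emph{captured} at level $\ell$ if $\dist(x,N_\ell)^2\le\ell\delta$.
Every point is captured at level $L$.
Call $\ell$ an \emph{exit level} of $x$ if $x$ is captured at level $\ell$,
and either $\ell=0$ or $x$ is not captured at level $\ell-1$.
A point can have several exit levels.
An \emph{$\ell$-flat through $m\in N_\ell$} is the affine hull of $m$ and at most $s$ further points of $N_\ell$.

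\begin{lemma}\label{lem:flat}
Let $\ell\ge1$, and suppose $x$ is not captured at level $\ell-1$.
If $W$ is an $\ell$-flat through $m$ and $\|x-m\|\le1$, then $\dist(x,W)^2\ge(\ell-2)\delta$.
\end{lemma}
\begin{proof}
This is trivial for $\ell=1$.
Otherwise $P_Wx\in W\cap B(m,1)$, so $N_{\ell-1}$ has a point of $W$ within $\sqrt\delta$ of $P_Wx$.
Its squared distance to $x$ exceeds $(\ell-1)\delta$ and is at most $\dist(x,W)^2+\delta$.
\end{proof}

From now on, fix $C$ with $|C|\le k$ and a number $r\ge\cost(S,C)$, so $r\ge1/2$.
Put $R:=r+5\sqrt\gamma$.

\begin{lemma}\label{lem:exit}
Let $\ell\ge1$ be an exit level of $x$.
There are $m_x\in N_\ell$ with $\|x-m_x\|^2\le\ell\delta$, and a center $c\in C$,
such that every $\ell$-flat $W$ through $m_x$ satisfies
\[
  \|P_Wx-c\|^2+\ell\delta\le R^2 .
\]
\end{lemma}
\begin{proof}
Let $m=m_x$ be a point of $N_\ell$ nearest to $x$. Then $(\ell-1)\delta\le\|x-m\|^2\le\ell\delta$.
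We claim that $|T(m,\ell)|=kt$.
Suppose not.
We have $x\notin T(m,\ell)$, because $T(m,\ell)\subseteq N_{\ell-1}$.
So $\langle x-m,y-m\rangle>\gamma$ for some $y\in T(m,\ell)$, and this forces $\ell\ge2$ since $\gamma\ge\delta$.
As $\|y-m\|\le1$, the squared distance from $x$ to the line through $m$ and $y$ is at most $\ell\delta-\gamma^2=(\ell-2)\delta$.
The net of this line then captures $x$ at level $\ell-1$, a contradiction.

Hence some ball $B(c,r)$ with $c\in C$ contains a set $P$ of $t$ points of $T(m,\ell)$.
We have $\|\mu(P)-m\|^2\le1/t+\gamma\le2\gamma$.
By~\eqref{eq:var} at $m$, we get $\Var(P)\ge(\ell-1)\delta-2\gamma\ge\ell\delta-3\gamma$.
By~\eqref{eq:var} at $c$,
\[
  \big(\|\mu(P)-c\|^2+\ell\delta\big)^{1/2}\le r+\sqrt{3\gamma}.
\]
Lemma~\ref{lem:flat} gives $\|P_Wx-m\|^2\le2\delta=\gamma^2$.
So replacing $\mu(P)$ by $P_Wx$ increases the left side by at most $\sqrt{2\gamma}+\gamma$,
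and the result is at most $R$.
\end{proof}

Once an exit level $\ell_x$ is chosen for each $x$, we \emph{assign} $x$ to the center given by Lemma~\ref{lem:exit}.
A point of level $0$ lies in $S$, and we assign it to a center within distance $r$.
By Fact~\ref{fact:sample}(ii), it suffices to bound the radius of $s$ points with a common center.
The two parts of the theorem use opposite choices of exit levels.

\subsection{Moving the Centers}

\begin{lemma}\label{lem:largest}
Give every point its largest exit level.
If $Q$ is a set of at most $s$ points assigned to the same center $c$, then $\rad(Q)\le\frac{\sqrt5}2R$.
\end{lemma}
\begin{proof}
Let $\ell$ be the largest level in $Q$, and put $u:=\ell\delta$. We may assume $\ell\ge1$.
Each point is captured at all levels above its largest exit level.
So every $y\in Q$ has a point of $N_\ell$ within distance $\sqrt u$; when $\ell_y=\ell$ we take $m_y$.
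Let $W$ be the affine hull of these points, and translate so that $0\in W$.
Let $\Pi$ be the projection onto $W^\perp$, and put $a:=\|\Pi c\|$.
Then $\|\Pi y\|^2\le u$ for all $y\in Q$.
Lemma~\ref{lem:exit}, applied to a point of level $\ell$, gives $a^2+u\le R^2$.

We move the center to $z:=c-\frac12\Pi c$.
For $y\in Q$ of positive level, let $y'$ be its projection onto the span of $W$ and $m_y$.
This span is an $\ell_y$-flat through $m_y$.
For $y$ of level $0$, let $y':=y$.
In both cases $p:=y-y'$ is orthogonal to $W$ and to $y'$, and $\|y'-c\|^2+\|p\|^2\le R^2$.
In particular $\langle p,c\rangle=\langle p,\Pi c\rangle$ and $\|\Pi y'-p\|=\|\Pi y'+p\|=\|\Pi y\|\le\sqrt u$.
Expanding $y-z=(y'-c)+p+\frac12\Pi c$ gives
\begin{align*}
 \|y-z\|^2&=\|y'-c\|^2+\|p\|^2-\tfrac34a^2+\langle\Pi y'-p,\Pi c\rangle\\
 &\le R^2-\tfrac34a^2+a\sqrt u\ \le\ R^2+\tfrac14(a^2+u)\ \le\ \tfrac54R^2,
\end{align*}
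where we used $a\sqrt u\le a^2+u/4$.
\end{proof}

For the second part, the new ball must contain the old one, so the center can move only a short distance.
We distribute this movement over a chain of flats.
Put $\theta:=(\sqrt2-1)/2$ and $\omega:=1+\theta=\sqrt2-\theta=(1+\sqrt2)/2$.

\begin{lemma}\label{lem:param}
There are functions $g$ and $\lambda$ of $\tau\ge0$ with the following properties.
The function $\lambda$ is nondecreasing, and $\theta\le\lambda\le\max\{\tau,\theta\}$.
With $\kappa:=\omega+\omega g^2/\theta-(1+1/\lambda)(1-g)^2$,
\[
  g^2\tau^2\le\theta^2(1+\tau^2),\qquad \kappa\ge0,\qquad \lambda-\theta\le\kappa\tau^2 .
\]
\end{lemma}
\begin{proof}
The function $\tau-\theta\sqrt{1+\tau^2}$ is increasing, and it equals $\theta$ at some $\tau_0>0$.
For $\tau\ge\tau_0$, let $\lambda$ be this function and let $g:=\theta\sqrt{1+\tau^2}/\tau$.
Then $(1-g)\tau=\lambda$, and
\[
  \kappa\tau^2-(\lambda-\theta)=\omega^2(1+\tau^2)-(1+\lambda)^2 .
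\]
This is nonnegative, because $1+\tau\le\sqrt2\sqrt{1+\tau^2}$ implies $1+\lambda\le\omega\sqrt{1+\tau^2}$.
Hence also $\kappa\ge0$.
For $\tau<\tau_0$, use the values of $g$ and $\lambda$ at $\tau_0$.
The first inequality persists because $\sqrt{1+\tau^2}/\tau$ is decreasing,
and the third because $\lambda=\theta$.
\end{proof}

\begin{lemma}\label{lem:smallest}
Give every point its smallest exit level.
Let $Q$ consist of at most $s$ points, each of which is assigned to $c$ or lies in $B(c,r)$.
Then $\rad(Q)\le\omega R+\sqrt\delta$.
\end{lemma}
\begin{proof}
Treat points of $B(c,r)$ as having level $0$.
Let $\ell_1<\dots<\ell_b$ be the positive levels in $Q$; we may assume $b\ge1$.
Put $u_0:=0$, $u_j:=\ell_j\delta$ and $w_j:=u_j-u_{j-1}$.
Let $W_0:=\calH$ and $W_j:=\aff\{m_y:y\in Q,\ \ell_y\ge\ell_j\}$.
These flats decrease with $j$.
Put $c_j:=P_{W_j}c$ and $d_j:=c_{j-1}-c_j$.
The vectors $d_j$ are mutually orthogonal, so
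\[
 E_j:=\|c-c_j\|^2=\sum_{i\le j}\|d_i\|^2 .
\]
Lemma~\ref{lem:exit} gives $u_b+E_b\le R^2$.

\emph{The new center.}
Consider the lower convex hull of the planar points $(u_j,E_j)$, $0\le j\le b$.
Let $\tau_j^2$ be its slope on $[u_{j-1},u_j]$.
Then $0\le\tau_1\le\dots\le\tau_b\le R/\sqrt\delta$.
Call a maximal run of indices with a common slope $\tau^2$ a \emph{block}.
The ends of a block are on the hull, and all other points are on or above it. Therefore
\begin{equation}\label{eq:block}
 \sum\|d_j\|^2\ge\tau^2\sum w_j
 \quad\text{over every initial part of a block, with equality over a whole block.}
\end{equation}
Let $g_j,\lambda_j,\kappa_j$ be the values of Lemma~\ref{lem:param} at $\tau_j$, and set $z:=c-\sum_jg_jd_j$.
Summing over blocks,
\begin{equation}\label{eq:move}
  \|z-c\|^2=\sum_jg_j^2\|d_j\|^2\le\theta^2(u_b+E_b)\le\theta^2R^2 .
\end{equation}
So the points of level $0$ are within $\omega R$ of $z$.

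\emph{Points of positive level.}
Let $y\in Q$ have level $\ell_i$.
For $j\le i$, put $y_j:=P_{W_j}y$, $q_j:=y_{j-1}-y_j$, and
\[
 D_j:=\dist(y,W_j)^2=\sum_{l\le j}\|q_l\|^2 .
\]
The point $y$ is not captured below level $\ell_i$,
and $W_j$ is an $\ell_j$-flat through $m_y$ for $1\le j\le i$.
Lemmas~\ref{lem:flat} and~\ref{lem:exit} thus give
\[
  D_j\ge u_j-2\delta,\qquad D_i\le u_i,\qquad \|y_i-c_i\|^2\le R^2-u_i-E_i .
\]
We have the orthogonal decomposition
\[
  y-z=\Big(y_i-c_i+\sum_{j>i}g_jd_j\Big)+\sum_{j\le i}\big(q_j-(1-g_j)d_j\big).
\]
Apply $\|p+p'\|^2\le(1+\nu)\|p\|^2+(1+1/\nu)\|p'\|^2$,
with $\nu=\theta$ in the first bracket and $\nu=\lambda_j$ in the others.
By~\eqref{eq:move}, the first bracket has squared norm at most
\[
 \omega(R^2-u_i-E_i)+\frac\omega\theta\Big(\theta^2R^2-\sum_{j\le i}g_j^2\|d_j\|^2\Big)
 =\omega^2R^2-\omega\sum_{j\le i}\Big(w_j+\big(1+\tfrac{g_j^2}{\theta}\big)\|d_j\|^2\Big).
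\]
The others contribute at most $\sum_{j\le i}\big[(1+\lambda_j)\|q_j\|^2+(1+1/\lambda_j)(1-g_j)^2\|d_j\|^2\big]$.
Since the $\lambda_j$ are nondecreasing, summation by parts gives
\[
 \sum_{j\le i}(1+\lambda_j)(\|q_j\|^2-w_j)
 =(1+\lambda_i)(D_i-u_i)-\sum_{j<i}(\lambda_{j+1}-\lambda_j)(D_j-u_j)\le2\delta\lambda_i .
\]
Altogether,
\[
 \|y-z\|^2\le\omega^2R^2+2\delta\lambda_i+\sum_{j\le i}\big[(\lambda_j-\theta)w_j-\kappa_j\|d_j\|^2\big].
\]
The last sum is nonpositive, block by block, by~\eqref{eq:block} and Lemma~\ref{lem:param}.
Finally $\lambda_i\le R/\sqrt\delta$, so $\|y-z\|\le\omega R+\sqrt\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
For part 1, let $C$ be optimal for $S$, with $r=\opt_k(S)$.
By Lemma~\ref{lem:largest} and Fact~\ref{fact:sample}(ii),
the points assigned to each center have radius at most $(1-1/s)^{-1/2}\frac{\sqrt5}2R$.

For part 2, let $C$ be optimal for $S\cup Y$, with $r=\opt_k(S\cup Y)$.
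Assign each point of $Y$ to a center within distance $r$.
By Lemma~\ref{lem:smallest} and Fact~\ref{fact:sample}(ii),
each class has radius at most $(1-1/s)^{-1/2}(\omega R+\sqrt\delta)$.

Since $r\ge1/2$, we have $R+\sqrt\delta=(1+O(\delta^{1/4}))r$.
Both parts now follow from the choice of $s$ and $L$.

The optimality claim uses the geometry of the streaming lower bound in~\cite{AS15}.
Let $X=\{e_1,\dots,e_n\}$ be orthonormal, and suppose $e_i\notin S$.
Let $Y$ consist of $-(1+\sqrt2)e_i$ and of $k-1$ points that are very far from everything else and from each other.
The center $-e_i$ shows that $\opt_k(S\cup Y)\le\sqrt2$, whereas $\opt_k(X\cup Y)\ge(2+\sqrt2)/2=\omega\sqrt2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
Compute $S$, and obtain coordinates for it from its kernel matrix.
The algorithm of~\cite{BHI02} finds a $(1+\epsilon)$-approximation for \kCenter on $N$ points of $\mathbb R^d$
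in time $2^{O(k\log k/\epsilon^2)}dN$. Run it on $S$ to get $C$, and let $r:=\cost(S,C)$.
The assignment in Lemma~\ref{lem:largest} can be computed from the sets $N_\ell$ and $T(m,\ell)$.
As above, its classes have radius at most $(\sqrt5/2+\epsilon)r$, and we output this number as the estimate.
Since $r\le(1+\epsilon)\opt_k(X)$, rescaling $\epsilon$ completes the proof.
\end{proof}

\section{Lower Bounds for the Optimal Radius}

\begin{theorem}\label{thm:lower}
For every $1\le\alpha<\sqrt{9/8}$ there is $c>0$ such that the following hold for all sufficiently large $k$.
\begin{enumerate}
\item There is a dataset $X$ for which every $S\subseteq X$ with $\opt_k(X)\le\alpha\cdot\opt_k(S)$ has at least $2^{ck}$ points.
\item Let $n\ge k^3$. Suppose a randomized algorithm outputs, for every kernel on $n$ points,
a number in $[\opt_k(X),\alpha\cdot\opt_k(X)]$ with probability at least $2/3$.
Then it makes $\Omega(n\cdot\min\{2^{ck},n/k\})$ kernel evaluations in the worst case.
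\end{enumerate}
\end{theorem}

Since $\alpha^2<9/8$, we can fix integers $M,t\ge2$ with
\begin{equation}\label{eq:Mt}
  3+\tfrac32\cos\tfrac{\pi}{4M}>4\alpha^2,\qquad
  \sqrt{\alpha^2-\tfrac34+\tfrac3{4t}}+\sqrt{\tfrac3{4t}}<\sqrt{\tfrac38}.
\end{equation}

\paragraph{The graph.}
Draw the hexagonal (honeycomb) lattice in the plane with squared edge length $3/2$.
Distinct nonadjacent vertices then have squared distance at least $9/2>4\alpha^2$.
Label its vertices by $\mathbb Z^2$ in the usual brick-wall manner:
$(a,b)$ is adjacent to $(a\pm1,b)$, and there is an edge from $(a,b)$ to $(a,b+1)$ when $a+b$ is even.
Let $\chi(a,b):=(-1)^{a+b}$, so that adjacent vertices have opposite signs.

A \emph{diamond} has a \emph{split} $(0,0)$, a \emph{merge} $(2M,0)$, and a \emph{connector} $(2M+1,0)$.
Two \emph{branches} lead from the split to the merge, with interior vertices
\begin{align*}
 \text{branch }0:&\quad (1,0),\dots,(2M-1,0);\\
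 \text{branch }1:&\quad (0,1),(1,1),(1,2),(2,2),\dots,(2M-1,2),(2M-1,1),(2M,1).
\end{align*}
A diamond has $4M+5$ vertices.
For $1\le d\le k/(4M+5)$, take its translates by $i\cdot(2M+2,0)$ for $0\le i<d$,
and add the \emph{source} $(-1,0)$.
The induced subgraph is a chain of $d$ chordless cycles joined through the connectors.
We call the last connector the \emph{sink}.

\paragraph{The dataset.}
Take orthonormal vectors $e_\sigma$, one for each binary string $\sigma$ of length at most $d$.
Each vertex gets an orthonormal set of \emph{directions}.
The source gets only $e_\emptyset$.
In diamond $i$, let $\sigma$ range over $\{0,1\}^i$.
\begin{itemize}
\item The split gets all $e_\sigma$. The merge and the connector get all $e_{\sigma0}$ and $e_{\sigma1}$.
\item Let an angle $\phi$ increase in equal steps along branch $b$, from $0$ at the split to $\pi/2$ at the merge.
An interior vertex gets all $\cos\phi\cdot e_\sigma+\sin\phi\cdot e_{\sigma b}$, and also all $e_{\sigma\bar b}$, where $\bar b=1-b$.
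\end{itemize}
In addition, every vertex except the source gets $kt$ \emph{fresh} directions,
each orthogonal to all other directions in the construction.

A direction $w$ at a vertex $v$ gives the data point $(v,\ \chi(v)\sqrt{3/4}\,w)$,
whose first part is the position of $v$ in the plane.
Finally, add isolated far-away points until their number plus the number of non-source vertices equals $k$.
This is the dataset $X$, and the kernel is the inner product.
For $\sigma\in\{0,1\}^d$, let $x_\sigma$ be the point at the sink with direction $e_\sigma$.

Call two points at adjacent vertices \emph{partners} if their directions are not orthogonal.
By inspection, a point has at most one partner at each adjacent vertex.
The directions $w,w'$ of partners make an angle of at most $\pi/(4M)$.
So their squared distance is $3+\frac32\langle w,w'\rangle>4\alpha^2$, by~\eqref{eq:Mt}.

\begin{lemma}\label{lem:path}
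Along every simple path $v_0,v_1,\dots$ from the source,
there is a unique sequence of points $p_j$ at $v_j$ in which consecutive points are partners.
If the path ends at the sink and its choices of branches spell $\sigma$, then the last point is $x_\sigma$.
\end{lemma}
\begin{proof}
Moving forward along branch $b$ rotates the direction from $e_\sigma$ to $e_{\sigma b}$,
and passing a connector preserves it.
The only other possible move is to turn at a merge into the unused branch $\bar b$.
Every interior vertex of that branch has the direction $e_{\sigma b}$.
The path cannot leave this branch, because both of its ends have been visited.
\end{proof}

\begin{lemma}\label{lem:gap}
We have $\opt_k(X)>\alpha$, and $\opt_k(X\setminus\{x_\sigma\})\le1$ for every $\sigma\in\{0,1\}^d$.
Both statements remain true if more points with fresh directions are added at the sink.
\end{lemma}
\begin{proof}
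For the upper bound, take the path to the sink that spells $\sigma$, and its points $p_j$.
Write $o_v:=(v,0)$.
We have $\|p_j-o_{v_{j+1}}\|=3/2$.
Place a center one third of the way from $o_{v_{j+1}}$ to $p_j$, so that it is at distance $1$ from $p_j$.
For every point $y\ne p_{j+1}$ at $v_{j+1}$, the vectors $y-o_{v_{j+1}}$ and $p_j-o_{v_{j+1}}$ are orthogonal.
So $y$ has squared distance $\frac34+\frac14=1$ from this center.
For each vertex $v$ off the path use the center $o_v$, and give each isolated point its own center.
These $k$ unit balls cover everything except $x_\sigma$.

Now suppose $k$ balls of radius $\alpha$ cover $X$.
For each non-source vertex $v$, some ball $B_v$ contains $t$ points at $v$ with fresh directions.
These points have variance $\frac34(1-\frac1t)$, and their mean is at distance $\sqrt{3/(4t)}$ from $o_v$.
By~\eqref{eq:var} and~\eqref{eq:Mt}, the center of $B_v$ is less than half an edge away from $o_v$.
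So the balls $B_v$ are distinct.
Each isolated point needs a further ball that contains nothing else, and this accounts for all $k$ balls.
Note also that no ball contains points at two distinct nonadjacent vertices.

We build a simple path from the source whose points satisfy $p_j\in B_{v_{j+1}}$.
Suppose it has been built up to $v_j$.
The point $p_j$ lies in some $B_v$.
We have $v\ne v_j$: the source has no ball, and for $j\ge1$ the ball $B_{v_j}$ contains the partner $p_{j-1}$.
So $v$ is adjacent to $v_j$.
If $v=v_{i+1}$ for some $i<j$, then $B_v$ contains points at two distinct neighbors $v_i,v_j$ of $v$.
This is impossible, because these neighbors are nonadjacent.
So $v$ is new, and we extend the path by Lemma~\ref{lem:path}.
The path thus grows forever in a finite graph, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For part 1, take $d=\lfloor k/(4M+5)\rfloor$.
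By Lemma~\ref{lem:gap}, $S$ must contain all $2^d$ points $x_\sigma$.

For part 2, take the largest $d\le k/(4M+5)$ with $Q:=2^d\le n/(8k)$.
Then $Q\ge\min\{2^{ck},n/(16k)\}$, and $X$ has at most $n/2$ points for large $k$.
Replace the points $x_\sigma$ by $n'\ge n/2\ge4Q$ \emph{items} at the sink, so that there are $n$ points in total.
Choose a uniformly random injection $\pi$ from $\{0,1\}^d$ to the items.
In the first instance, item $\pi(\sigma)$ has direction $e_\sigma$, and the other items have fresh directions.
The second instance differs only in that $\pi(\sigma^*)$ gets a fresh direction, for a uniformly random $\sigma^*$.
By Lemma~\ref{lem:gap}, the optimum exceeds $\alpha$ in the first instance and is at most $1$ in the second.
So the algorithm distinguishes them with advantage at least $1/3$.

Kernel values between items do not depend on $\pi$ or $\sigma^*$.
The direction of any other point involves at most one $e_\sigma$ with $|\sigma|=d$.
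Hence each kernel evaluation can be answered from at most one test ``does this item have direction $e_\sigma$?''.
Say that $\sigma$ is \emph{found} when such a test succeeds.
With the same coins, the two runs agree unless $\sigma^*$ is found in the first instance.
So the expected number of strings found in the first instance is at least $Q/3$.

Suppose the algorithm makes at most $U$ tests.
At most $4U/n'$ strings are tested more than $n'/4$ times.
Consider a test of an unfound $\sigma$ that has been tested at most $n'/4$ times.
Condition on the history and on all other values of $\pi$.
Then $\pi(\sigma)$ is uniform among at least $n'-Q-n'/4\ge n'/2$ items,
so the test succeeds with probability at most $2/n'$.
The expected number of found strings is therefore at most $6U/n'$, and $U\ge Qn'/18$.
\end{proof}

\end{document}
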